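# On the Optimal Number of Examples for Detecting a Rectangle

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, including the leading constant, how many uniformly distributed examples are needed to detect a rectangle of unknown orientation with error $\epsilon$ and confidence $1-\delta$. As $\epsilon,\delta\to0$, the number is $(1+o(1))\ln(1/\delta)/\epsilon$. It is attained by an $O(n\log n)$-time algorithm that outputs a rectangle, whereas the minimum-area enclosing rectangle needs at least twice as many examples. We also determine the leading constant in high dimension. A box of unknown orientation in $\mathbb R^d$ needs $(0.4417\ldots+o(1))\,d^2/\epsilon$ examples, and a parallelepiped needs twice as many.

**Key words** rectangle detection, uniform distribution, sample complexity, sharp constant, Poisson process

## 1 Introduction

We study the recovery of an unknown *target rectangle* $C$ from $n$ *examples* drawn independently and uniformly from it. The output $H$ should satisfy

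$$\Pr\{Er(H|C)<\epsilon\}>1-\delta,$$

where $Er(H|C)$ is the area of the symmetric difference divided by the area of $C$. We write $L=\ln(1/\delta)$ throughout.

Kawase [Kaw92] analyzed the algorithm $A_0$ that returns a minimum-area rectangle containing the examples. He proved that $4\{(13/\epsilon)^2(L+\ln4)+1\}$ examples suffice.

Better bounds follow from general results. The VC bound of [Blu89] gives $O((L+\ln(1/\epsilon))/\epsilon)$ for $A_0$. Brunel [Bru16] proved a deviation inequality for the smallest enclosing polytope with a given number of vertices, which corresponds to $(2L+O(\ln n))/\epsilon$ examples. For fixed parametric models with parameter-dependent support, Hirano and Porter [HP03] showed that Bayes estimators are asymptotically optimal at the rate $1/n$, and that maximum likelihood generally is not. So the order $1/\epsilon$ is expected. The question is the optimal constant, which to our knowledge has not been determined.

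We answer it with a new algorithm $A_1$ (Theorem 4.1). For an absolute constant $c_1$,

$$\left(\tfrac1\epsilon+c_1\right)\bigl(L+14\ln(1+L)+c_1\bigr)$$

examples suffice for $A_1$, and every procedure needs

$$\left(\tfrac1\epsilon-c_1\right)\bigl(L+\ln(1+L)\bigr).$$

We also show that $A_0$ needs at least $(2-o(1))L/\epsilon$ examples. No better analysis of $A_0$ can therefore reach the optimum.

We then turn to dimension $d$. Polynomial-time algorithms for parallelepipeds, using polynomially many examples, are given in [FJK96, NR09, JKV23]. VC theory gives $d^2/\epsilon$ examples up to logarithmic factors. We prove a sharp threshold (Theorem 5.1) at $\kappa p/\epsilon$ examples, where $p$ is the number of parameters,

$$\kappa=\frac{\sqrt{2/\pi}}{J}\approx0.8834,\qquad J=-\int_{\mathbb R}\Phi\ln\Phi\approx0.9032,$$

and $\Phi$ is the standard normal distribution function. Here $d\to\infty$ and $\epsilon\to0$ at arbitrary relative speeds. This second theorem concerns only the number of examples, and its procedure does not run in polynomial time.

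The number $\kappa/2$ is the constant that Opper and Haussler [OH91] found for Bayes learning of a perceptron from labeled examples; see [Bar19] for a rigorous treatment of that model.

## 2 Preliminaries

We write $|S|$ for area or volume and $\oplus$ for symmetric difference, so $Er(H|C)=|H\oplus C|/|C|$. We call $H$ *$\epsilon$-close* to $C$ if $Er(H|C)<\epsilon$. The set of examples is $X$. A *procedure* is any randomized map from examples to measurable sets.

Constants in $O(\cdot)$ are absolute unless indicated. The letter $c$ denotes a small positive absolute constant, which may change from line to line.

Let $d\ge2$ and $Q=[-1,1]^d$. A *parallelepiped* is a set $\{x:\|Wx-b\|_\infty\le1\}$ with $W$ invertible. It is a *box* if the rows of $W$ are orthogonal. For a $d\times(d+1)$ matrix $F=(E,b)$ with rows $F_i$, put

$$Q_F=\{x:\|x-Ex-b\|_\infty\le1\},\qquad \|F\|_*=\max_i\|F_i\|,$$

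where $\|\cdot\|$ is the Euclidean norm.

We use four known facts. The last two are needed only in Section 5.

**Fact 2.1** [Blu89]. For each $q>0$ there is $c_q>0$ with the following property. A set of $m$ independent points from any distribution on $\mathbb R^d$ meets every half-space of probability at least $q$, except with probability $\exp(d/c_q-c_qm)$. By averaging, the same holds when the number of points is binomial or Poisson with mean $m$.

**Fact 2.2.** Let $t$ be uniform in $[-1,1]^k$ and $\|w\|=1$. Then $\langle w,t\rangle$ is subgaussian with an absolute constant. Its second and fourth moments are $\frac13$ and $\frac13-\frac2{15}\sum w_j^4$. The Paley–Zygmund inequality gives $\Pr\{\langle w,t\rangle\ge\frac13\}\ge\frac2{27}$.

**Fact 2.3** [LV19, Theorems 5 and 12, Lemma 23]. A log-concave random vector $b$ with covariance $\Sigma$ satisfies $\operatorname{Var}\|b\|=O((\operatorname{tr}\Sigma^2)^{1/2})$ and $\mathbb Eb_j^4=O((\mathbb Eb_j^2)^2)$.

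**Fact 2.4** [MOS13, Corollary 1.11]. On a finite product probability space, let $T$ be the operator that resamples each coordinate independently with probability $\gamma$. If $q<s<1$ and $1-\gamma\le(1-s)/(1-q)$, then $\|Tf\|_q\ge\|f\|_s$ for all $f>0$.

## 3 Rectangle Detection Algorithm

Let $R(\phi)$ be the smallest rectangle that contains $X$ and has a side of direction $\phi$. The algorithm forms a sequence $R_{-k},\dots,R_k$ of such rectangles with increasing angles. For each $j$, define

$$m_j^+=\min_{l\ge j}|R_j\cap R_l|,\qquad m_j^-=\min_{l\le j}|R_j\cap R_l|.$$

These are the worst overlaps of $R_j$ with rectangles turned in the two directions. The algorithm looks for an index at which they balance. The absolute constants $\epsilon_0$ and $c_0$ are fixed in the analysis.

```
algorithm A1;
begin
  input X, ε;                                  (* n = number of examples *)
  ε ← min(ε, ε0);  k ← ⌈c0·n·ε⌉;
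  H0 ← a minimum-area rectangle containing X;  (* the output of A0 *)
  φ0 ← the direction of a side of H0;
  α0 ← (shorter side of H0)/(longer side of H0);
  for j ← −k to k do R_j ← R(φ0 + j·α0/n);
  lo ← −k;  hi ← k;
  while hi − lo > 1 do
    j ← ⌊(lo + hi)/2⌋;
    if m_j^+ ≤ m_j^− then lo ← j else hi ← j;
  halt(R_lo)
end.
```

**Lemma 3.1.** $A_1$ uses $O(n\log n)$ arithmetic and trigonometric operations. Its output $R_j$ satisfies $m_j^+\le m_j^-$ and $m_{j+1}^+\ge m_{j+1}^-$.

*Proof.* The convex hull and $H_0$ take $O(n\log n)$ operations [FS75, Tou83]. Each $R_j$ takes $O(\log n)$, by binary search on the hull. Each of the $O(\log k)$ rounds takes $O(k)$, and $k=O(n)$.

The inequalities $m_{lo}^+\le m_{lo}^-$ and $m_{hi}^+\ge m_{hi}^-$ hold initially, because $m_{-k}^-=|R_{-k}|$ and $m_k^+=|R_k|$. Every round preserves them. □

## 4 Analysis of Algorithm

**Theorem 4.1.** There is an absolute constant $c_1$ such that the following hold for all $\epsilon,\delta\in(0,1)$.

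(a) If $n\ge(1/\epsilon+c_1)(L+14\ln(1+L)+c_1)$, then for every rectangle $C$,
$$\Pr\{A_1\text{ yields a rectangle that is $\epsilon$-close to }C\}>1-\delta.$$

(b) Any procedure whose output is $\epsilon$-close with probability greater than $1-\delta$, for every rectangle $C$, uses $n\ge(1/\epsilon-c_1)(L+\ln(1+L))$ examples.

(c) Let $\eta>0$. If $\epsilon$ is small enough and $n\epsilon$ is large enough in terms of $\eta$, then $A_0$ fails on a square with probability at least $e^{-(1/2+\eta)n\epsilon}$.

The analysis has three steps. Step (1) shows that $H_0$ locates the target roughly. Step (2) shows that the error of $A_1$ is essentially bounded by the area missed by three enclosing rectangles, which gives (a). Step (3) proves (b) and (c).

### 4.1 Analysis: step (1)

We work in dimension $d$ here, since Section 5 needs the same lemma. Put $h_X(w)=\max_{x\in X}\langle w,x\rangle$, and let $w_{-j}$ be $w$ without its $j$-th coordinate.

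**Lemma 4.2.** Let $X$ consist of $m$ examples from $Q$, and let $d\tau\le c$. Except with probability $\exp(d/c-cm\tau)$, the following hold.

(a) For all $w$ and $j$,
$$h_X(w)\ge(1-\tau)|w_j|+\|w_{-j}\|/3.\tag{1}$$

(b) Every parallelepiped $P\supseteq X$ with $|P|\le|Q|$ equals $Q_F$ for some $F$ with $\sum_i\|F_i\|=O(d\tau)$.

(c) If $P$ has minimum volume among all parallelepipeds containing $X$, then moreover $\|F\|_*=O(\tau)$.

*Proof.* For (a), apply Facts 2.1 and 2.2 to the examples in each slab $\pm x_j\ge1-\tau$. Their other coordinates are uniform.

Call $w$ *spread* if $\|w_{-j}\|\ge\|w\|/10$ for all $j$. Let $w$ be a spread unit vector and $x$ be uniform in $Q$. The variable $\langle w,x\rangle$ is symmetric and unimodal. By Khintchine's theorem it has the law of $UY$, where $U$ is uniform on $[-1,1]$ and $Y\ge0$ is independent of $U$. Fact 2.2 gives

$$\mathbb EY^2=1,\qquad \mathbb EY^4=\tfrac53-\tfrac23\sum w_j^4\ge1+\tfrac1{150},\qquad \mathbb EY^8=O(1).$$

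Since $\mathbb EY^4\le1.001^2+(\mathbb EY^8\Pr\{Y>1.001\})^{1/2}$, we get $\Pr\{\langle w,x\rangle\ge1+c\}\ge c$. By Fact 2.1 we may therefore assume that $h_X(w)\ge(1+c)\|w\|$ for all spread $w$.

For (b), let $w_i$ be the rows of the matrix $W$ of $P$. Since $X\subseteq P$,
$$\min\{h_X(w_i),h_X(-w_i)\}+|b_i|\le1.$$
So a spread row has $\ln\|w_i\|\le-c$.

For any other row, let $j(i)$ index its largest coordinate in absolute value, and let $z_i$ be the norm of its remaining coordinates. Then $|w_{i,j(i)}|\ge\|w_i\|-z_i^2/\|w_i\|\ge\|w_i\|-z_i/10$. By (1), $(1-\tau)\|w_i\|+z_i/5+|b_i|\le1$, and so
$$\ln\|w_i\|\le2\tau-z_i/5-|b_i|.$$

Hadamard's inequality gives $\sum\ln\|w_i\|\ge\ln|\det W|\ge0$. Hence no row is spread, and the sums of $z_i$, of $|b_i|$ and of $|\ln\|w_i\||$ are $O(d\tau)$.

The map $i\mapsto j(i)$ is injective. Otherwise the sum or difference of two rows has norm $O(d\tau)$, and Hadamard's inequality gives $|\det W|=O(d\tau)<1$. Permuting the rows and changing their signs proves (b).

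For (c), write $W=I-E$. Replacing the $i$-th slab of $P$ by $|x_i|\le1$ keeps $X$ inside and multiplies $\det W$ by $(W^{-1})_{ii}$. Minimality gives $(W^{-1})_{ii}\le1$. Since $W^{-1}=I+E+E^2W^{-1}$, part (b) yields $E_{ii}\le O(d\tau)\|F_i\|$. Also, (1) gives
$$z_i/3+|b_i|\le\tau+(1-\tau)E_{ii}.$$
Thus $E_{ii}\ge-2\tau$, and $\|F_i\|\le O(\tau)+O(d\tau)\|F_i\|$. This proves (c). □

We return to the plane. We may assume $\epsilon\le\epsilon_0$, because larger $\epsilon$ is covered by increasing $c_1$. Let $C=[-a_1,a_1]\times[-a_2,a_2]$ have area 1 and side ratio $\alpha\le1$.

Rescale the axes to make $C$ equal to $Q$, and apply Lemma 4.2 with $\tau$ a large constant multiple of $\epsilon$. Its conclusions hold on an event $\mathcal G$ of probability $1-O(e^{-n\epsilon})$.

**Lemma 4.3.** On $\mathcal G$ we have $\phi_0=O(\epsilon\alpha)$ modulo $\pi/2$, and $\alpha_0=(1+O(\epsilon))\alpha$.

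*Proof.* Let $a_1',a_2'$ be the half-sides of $H_0$. With its sides suitably labeled, Lemma 4.2(b) says that
$$\begin{pmatrix}a_1\cos\phi_0/a_1'&a_2\sin\phi_0/a_1'\\-a_1\sin\phi_0/a_2'&a_2\cos\phi_0/a_2'\end{pmatrix}=I+O(\epsilon).$$
The ratios within the rows give $\tan\phi_0=O(\epsilon\alpha)$. The diagonal then gives $a_i'=(1+O(\epsilon))a_i$. □

We fix $c_0$ so that, on $\mathcal G$, the range of angles used by $A_1$ contains $0$. On $\mathcal G$, all these angles lie in a deterministic interval $\mathcal I=[-O(\epsilon\alpha),O(\epsilon\alpha)]$. We then take $\epsilon_0$ small enough for the estimates below.

### 4.2 Analysis: step (2)

**Lemma 4.4.**

(a) For all $\phi,\phi'$, we have $|R(\phi)\oplus R(\phi')|=O(|\phi-\phi'|/\alpha)$.

(b) On $\mathcal G$, for all $\phi_1\le\phi_2\le\phi_3$ in $\mathcal I$,
$$|R(\phi_2)\setminus(R(\phi_1)\cup R(\phi_3))|=O(\epsilon^2).$$

*Proof.* (a) Both rectangles lie in a disc of radius $D=O(\alpha^{-1/2})$ about the origin. A point of $R(\phi)\setminus R(\phi')$ is within $O(D|\phi-\phi'|)$ of a side of $R(\phi)$. These points have area $O(D^2|\phi-\phi'|)$.

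(b) We may assume that the angles are distinct. A point $x$ of the set violates a side of $R(\phi_1)$ and a side of $R(\phi_3)$.

Suppose that these are corresponding sides, with outer normals $w_1$ and $w_3$. The corresponding normal of $R(\phi_2)$ is $w_2=sw_1+tw_3$ with $s,t>0$. Then
$$\langle w_2,x\rangle>s\,h_X(w_1)+t\,h_X(w_3)\ge h_X(w_2),$$
which contradicts $x\in R(\phi_2)$. So the two sides do not correspond.

In the coordinates where $C=Q$, every outer normal can be scaled to $w=\pm e_i+O(\epsilon)$. By (1), $h_X(w)=1+O(\epsilon)$. Hence $x$ is within $O(\epsilon)$ of two different sides of $Q$, and so within $O(\epsilon)$ of a corner. □

**Lemma 4.5.** Let $n\ge12$ and $1/n\le t\le\epsilon$. Except with probability $O((n\epsilon)^{14}e^{-nt})$, all $\phi_1,\phi_2,\phi_3\in\mathcal I$ satisfy
$$|R(\phi_1)\cap R(\phi_2)\cap R(\phi_3)|\ge1-t-O(1/n).$$

*Proof.* Fix three angles, and take their twelve outer normals in turn. Starting from $C$, cut off the part beyond the remaining example that is extreme in the current direction, and discard that example. The final region lies in all three rectangles.

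After each cut, the remaining examples are uniform in the remaining region. So the total area removed has the law of the twelfth smallest of $n$ uniform variables on $[0,1]$. (These are Tukey's statistically equivalent blocks [Tuk47].) It exceeds $t$ with probability
$$\Pr\{\mathrm{Bin}(n,t)\le11\}=O((nt)^{11}e^{-nt}).$$

Take a union bound over the $O((n\epsilon)^3)$ triples in $\mathcal I\cap(\alpha/n)\mathbb Z$. Lemma 4.4(a) extends the bound to all triples. □

*Proof of Theorem 4.1(a).* Assume $\mathcal G$ and the conclusion of Lemma 4.5. Let $H=R_j$ be the output.

By Lemma 4.4(a), $m_j^\pm$ and $m_{j+1}^\pm$ differ by $O(1/n)$. Lemma 3.1 therefore gives $|m_j^+-m_j^-|=O(1/n)$. Some rectangle of the sequence differs from $R(0)\subseteq C$ by area $O(1/n)$. Hence
$$2|H\cap C|\ge2\min(m_j^+,m_j^-)-O(1/n)\ge m_j^++m_j^--O(1/n).$$

Let $l\le j\le l'$ attain $m_j^-$ and $m_j^+$. By inclusion and exclusion,
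$$\begin{aligned}Er(H|C)&=1+|R_j|-2|H\cap C|\\&\le1+|R_j|-|R_j\cap R_l|-|R_j\cap R_{l'}|+O(1/n)\\&=1-|R_l\cap R_j\cap R_{l'}|+|R_j\setminus(R_l\cup R_{l'})|+O(1/n)\\&\le t+O(\epsilon^2+1/n).\end{aligned}$$

This is less than $\epsilon$ for a suitable $t=\epsilon-O(\epsilon^2+1/n)$. Lemma 4.5 applies to this $t$, since $n\epsilon\ge c_1$ is large.

The failure probability is thus $O(x^{14}e^{-x})$, where $x=(1-O(\epsilon))n\epsilon$. For large $c_1$, the hypothesis gives $x\ge L+14\ln(1+L)+c_1$. The failure probability is then $O((15+c_1)^{14}e^{-c_1})\,\delta<\delta$. □

### 4.3 Analysis: step (3)

*Proof of Theorem 4.1(b).* We may assume that $\epsilon$ is small. Consider the targets $C_z=z+[-\frac12,\frac12]^2$, and put $\epsilon'=-\ln(1-\epsilon)$.

If one set is $\epsilon$-close to both $C_z$ and $C_{z'}$, then
$$1-\epsilon<|C_z\cap C_{z'}|\le e^{-\|z-z'\|_1}.$$
So the shifts $z$ for which a given output succeeds form a set of $\ell_1$-diameter at most $\epsilon'$. Using the coordinates $z_1\pm z_2$, we see that this set lies in an $\ell_1$-ball of radius $\epsilon'/2$.

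Draw $z$ uniformly from $[-M,M]^2$ and let $M\to\infty$. With probability tending to 1, the posterior of $z$ is uniform on a rectangle centered at the coordinatewise midrange $\hat z$ of $X$. By the Brunn–Minkowski inequality, the concentric ball covers the largest part of this rectangle. Hence $\delta\ge\Pr\{2\|\hat z-z\|_1>\epsilon'\}$.

The two coordinates are independent, and $\Pr\{2|\hat z_i-z_i|>t\}=(1-t)^n$. Therefore
$$\delta\ge(1-\epsilon')^n+\int_0^{\epsilon'}n(1-t)^{n-1}(1-\epsilon'+t)^n\,dt\ge(1+n\epsilon')(1-\epsilon')^n.$$
This first gives $n\epsilon\ge(1-O(\epsilon))L$. Substituting that bound into the first factor gives $n\epsilon\ge(1-O(\epsilon))(L+\ln(1+L))$. □

*Proof of Theorem 4.1(c).* It suffices to obtain the exponent $1/2+O(\eta)$ for small $\eta$. Let $C=Q$ and $\phi=(1+4\eta)\epsilon$. Let $C'$ be $Q$ rotated by $\phi$ and scaled by $1-\eta\phi$. Its right side is $x_1=1-\phi(x_2+\eta)+O(\epsilon^2)$. Thus
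$$|Q\setminus C'|/|Q|=\phi(1+\eta)^2/2+O(\epsilon^2).$$

The zone $[1-\eta^2\phi,1]\times[-\eta-2\eta^2,-\eta-\eta^2]$ and its three images under quarter turns lie in $Q\cap C'$. With probability at least $e^{-(1/2+O(\eta))n\epsilon}$, all examples lie in $C'$, every zone contains an example, and $\mathcal G$ holds. Here we used that $\mathcal G$ fails with probability only $O(e^{-n\epsilon})$.

On this event $H_0$ has an angle $\psi=O(\epsilon)$. The examples in the zones force each side of $H_0$ to be at distance at least
$$1-\eta^2\phi-(\eta+2\eta^2)\psi_+-O(\epsilon^2)$$
from the origin. Since $|H_0|\le|C'|=4(1-\eta\phi)^2$, we get
$$\psi\ge\frac{(1-\eta)(1+4\eta)}{1+2\eta}\,\epsilon-O(\epsilon^2/\eta).$$
The coefficient of $\epsilon$ exceeds 1 for $\eta<1/4$.

Each of the four sides contributes at least $\min_a\int_{-1}^1|a+\psi t|\,dt-O(\epsilon^2)=\psi-O(\epsilon^2)$ to $|H_0\oplus Q|$. As $|Q|=4$, we conclude that $Er(H_0|Q)\ge\epsilon$ for small $\epsilon$. □

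## 5 Detection in High Dimension

Let $\mathcal C$ be either the class of boxes in $\mathbb R^d$, with $p=d(d+3)/2$, or the class of parallelepipeds, with $p=d(d+1)$.

**Theorem 5.1.** For every $\eta_0\in(0,\kappa)$ there are $d_1$ and $\epsilon_1>0$ such that the following hold for all $d\ge d_1$ and $\epsilon\le\epsilon_1$.

(a) Some procedure uses at most $(\kappa+\eta_0)p/\epsilon$ examples and, for every $C\in\mathcal C$, outputs an $\epsilon$-close member of $\mathcal C$ with probability greater than $1-e^{-d}$.

(b) For every procedure using at most $(\kappa-\eta_0)p/\epsilon$ examples, there is $C\in\mathcal C$ for which the output is $\epsilon$-close with probability less than $e^{-d}$.

The analysis has four steps. Step (1) approximates the problem by a linear Poisson model, as is usual in fixed dimension [HP03]. Step (2) computes the optimal mean error in that model. For fixed $\epsilon$ and large $d$, the approximation is too coarse to give closeness in total variation, so step (3) gives another way to transfer estimators. Step (4) combines these results.

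### 5.1 Analysis: step (1)

Let $\mu$ be the uniform probability measure on $\partial Q$, and let $\nu=\mu\otimes dy$ on $\partial Q\times\mathbb R$. Integrals and $L^k$ norms of functions on $\partial Q$ refer to $\mu$. For $\ell>0$, the map
$$x\mapsto(u,y)=\bigl(x/\|x\|_\infty,\ \ell(\|x\|_\infty^d-1)\bigr)\tag{2}$$
carries $\ell\,dx/|Q|$ to the restriction of $\nu$ to $\{y>-\ell\}$.

If $Q_F$ has radial function $R(u)$, its image is $\{-\ell<y\le g_F(u)\}$, where $g_F=\ell(R^d-1)$. We call $g_F$ the *profile* of $Q_F$. Thus
$$\ell\,|Q_F\oplus Q_{F'}|/|Q|=\|g_F-g_{F'}\|_1,\qquad \ell\,|Q_F|/|Q|=\ell+\textstyle\int g_F.\tag{3}$$

Let $\mathcal A$ be the space of functions on $\partial Q$ that are affine on each facet. For a facet $f$, let $\langle\cdot,\cdot\rangle_f$ and $|\cdot|_f$ be the $L^2$ inner product and norm for the uniform probability measure on $f$. Put $\|\theta\|_*=\max_f|\theta|_f$.

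**Lemma 5.2.** Let $B\in\mathcal C$, and use affine coordinates in which $B=Q$. There is a $p$-dimensional subspace $V\subseteq\mathcal A$ such that the following hold whenever $1\le K\le c\ell$.

(a) If $Q_F\in\mathcal C$ and $\|F\|_*\le K/(\ell d)$, then some $\theta\in V$ has $\|\theta\|_*=O(K)$ and $\|g_F-\theta\|_1=O(K^2/\ell)$.

(b) If $\theta\in V$ and $\|\theta\|_*\le K$, then some $Q_F\in\mathcal C$ has $\|(g_F)_+\|_5=O(K)$ and $\|g_F-\theta\|_1=O(K^2/\ell)$.

*Proof.* Define $\theta_F(u)=u_i(\langle E_i,u\rangle+b_i)$ on the facets $u_i=\pm1$. The map $F\mapsto\theta_F$ is linear, and $\|\theta_F\|_*$ is within constant factors of $\|F\|_*$. We first show that $\|F\|_*\le\rho\le c/d$ implies
$$\|R^d-1-d\theta_F\|_1=O(d^2\rho^2),\qquad\|(R^d-1)_+\|_5=O(d\rho).\tag{4}$$

By symmetry, consider the facet $u_i=1$. We have $R=\min_jR_j$, where $R_j=(1\pm b_j)/|u_j-\langle E_j,u\rangle|$ and the sign is that of $u_j-\langle E_j,u\rangle$. Put $Y_j=2(\rho+|\langle E_j,u\rangle|)$. By Fact 2.2, $Y_j/\rho$ is subgaussian with an absolute constant. Also,
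$$|\ln R_i|\le Y_i,\qquad\ln R_i=\theta_F+O(Y_i^2),\qquad-\ln R_j\le|u_j|-1+Y_j.$$

The first two relations give (4) with $R_i$ in place of $R$. Since $R\le R_i$, it remains to bound the mean of $R_i^d-R^d$.

For $j\ne i$, let $Y_{ij}$ be the maximum of $Y_i+Y_j$ as $u_j$ ranges over $[-1,1]$. It does not depend on $u_j$, and it is at most $Y_i+Y_j+O(\rho)$. Then
$$R_i^d-R^d\le\sum_{j\ne i}dR_i^d(\ln R_i-\ln R_j)_+\le\sum_{j\ne i}d\,e^{dY_{ij}}\bigl(Y_{ij}-(1-|u_j|)\bigr)_+.$$
Integrating first over $u_j$ shows that each term has mean $O(d\rho^2)$. This proves (4).

For parallelepipeds, take $V$ to be the set of all $\theta_F$, with $\theta=\ell d\,\theta_F$ and $\rho=O(K/(\ell d))$. Both claims follow from (4).

For boxes, let $D$ be the diagonal matrix of the half-sides of $B$, and put $M^\dagger=D^{-2}M^{\mathsf T}D^2$. This operation is an involution that reverses products and preserves diagonal entries. With $W=I-E$, the set $Q_F$ represents a box exactly when $WW^\dagger$ is diagonal. Let $V$ consist of those $\theta_F$ for which $E+E^\dagger$ is diagonal. Its dimension is $p$.

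By (4), it suffices to pass between these two conditions while changing $E$ by $O(\sqrt d\rho^2)$ in $\|\cdot\|_*$. We use the inequality
$$\|MM'\|_*\le\sqrt d\,\|M\|_*\|M'\|_*.\tag{5}$$

Suppose that $WW^\dagger=\Lambda$ is diagonal. Then
$$I-E^\dagger=W^{-1}\Lambda=(I+E+G)\Lambda,\qquad\|G\|_*=O(\sqrt d\rho^2).$$
The diagonal entries give $\Lambda=I+O(\rho)$. So the off-diagonal part of $E+E^\dagger$ has norm $O(\sqrt d\rho^2)$. Subtracting half of this part from $E$ proves (a).

Conversely, let $E=\Delta+A$ with $\Delta$ diagonal and $A^\dagger=-A$. Then $W=(I-\Delta)e^{-A}$ satisfies $WW^\dagger=(I-\Delta)^2$ and $\|W-(I-E)\|_*=O(\sqrt d\rho^2)$. This proves (b). □

### 5.2 Analysis: step (2)

Let $P_g^\lambda$ be the law of the Poisson process with intensity $\lambda\nu$ on $\{y\le g(u)\}$. In the *linear model* we observe $N\sim P_\theta^\lambda$, where $\theta\in V$ is unknown.

Let $N+\chi$ be $N$ with each point $(u,y)$ moved to $(u,y+\chi(u))$. A possibly randomized estimator is *equivariant* if, for every $\chi\in V$, replacing $N$ by $N+\chi$ adds $\chi$ to its output. The law of its error does not depend on $\theta$, so we take $\theta=0$. Rescaling the $y$-axis changes $\lambda$, so we take $\lambda=d^2$ unless stated otherwise.

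Call $\psi$ *feasible* if $y\le\psi(u)$ for all $(u,y)\in N$. Define
$$Z=\int_V\mathbf 1[\psi\text{ feasible}]\,e^{-\lambda\int\psi}\,d\psi.$$
Let $\pi$ be the probability measure on $V$ proportional to the integrand. It is the posterior for a flat prior, and it is log-concave. Its mean $\bar\theta$ is equivariant. Put $q(u,y)=\pi\{\psi:\psi(u)\ge y\}$.

Part (b) of the next lemma is Pitman's principle [Pit39] for this model. Part (d) is an exact Poisson form of Amari's law that the entropic error is the number of parameters divided by the number of examples [Ama93].

**Lemma 5.3.**

(a) $\ln Z$ is integrable.

(b) If $G\ge0$ and $G(N+\chi,\psi+\chi)=G(N,\psi)$ for all $\chi\in V$, then $\mathbb E\,G(N,0)=\mathbb E\int G(N,\psi)\,d\pi(\psi)$.

(c) $\mathbb E\int\|\psi\|_*^4\,d\pi=O(1)$. In particular, $\mathbb E\|\bar\theta\|_*^4=O(1)$.

(d) $\mathbb E\int(-q\ln q)\,d\nu=p/\lambda$.

*Proof.* (a) Let $\zeta$ be the least $z$ such that, on every facet, the points with $y\ge-z$ meet every half-space of probability at least $2/27$. By Fact 2.1, $\Pr\{\zeta>z\}\le2d\,e^{d/c-cdz}$. So $\mathbb E\zeta^4=O(1)$.

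Suppose that a feasible $\psi\in\mathcal A$ equals $a_f+\langle b_f,t\rangle$ on $f$, where $t\in[-1,1]^{d-1}$. Fact 2.2 gives $a_f-\|b_f\|/3\ge-\zeta$. Hence
$$|\psi|_f\le4a_f+5\zeta.\tag{6}$$
Since $\int\psi$ is the average of the $a_f$, this bounds $\ln Z$ above by an affine function of $\zeta$.

The depth $Y$ of the highest point of $N$ is exponential, and every $\psi$ with $\sup|\psi|\le Y$ is feasible. So $\ln Z\ge p\ln\min(Y,1)-O_{V,\lambda}(1)$.

(b) Draw $\psi$ from $\pi$. The pair $(N,\psi)$ has law
$$e^{-\lambda\int\psi_+}\,Z(N)^{-1}\,P^\lambda_{\min(0,\psi)}(dN)\,d\psi.$$
Since $Z(N-\psi)=e^{\lambda\int\psi}Z(N)$, this law is preserved by $(N,\psi)\mapsto(N-\psi,-\psi)$. Thus $N-\psi$ has the law of $N$. Finally, $G(N,\psi)=G(N-\psi,0)$.

(c) On each facet choose the feasible affine function with the least $a_f$, breaking ties lexicographically. This defines an equivariant estimator $\check\theta\in\mathcal A$. It has $a_f\le0$, so (6) gives $\|\check\theta\|_*\le5\zeta$. By (b),
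$$\mathbb E\int\|\psi-\check\theta\|_*^4\,d\pi=\mathbb E\|\check\theta\|_*^4=O(1).$$
The triangle inequality finishes the proof.

(d) Let the intensity $t$ grow from $\lambda$ to $2\lambda$, with new points arriving at rate $\nu$ on $\{y\le0\}$. Write $Z_t,\bar\theta_t,q_t$ for the resulting objects.

Only finitely many points arrive above any given $\psi$. By Fubini's theorem, $Z_t$ is therefore the sum of an absolutely continuous part and its jumps. An arrival at $(u,y)$ multiplies it by $q_{t-}(u,y)$. So
$$\ln Z_{2\lambda}-\ln Z_\lambda=-\int_\lambda^{2\lambda}\Bigl(\int\bar\theta_t\Bigr)dt+\sum_{\text{arrivals}}\ln q_{t-}(u,y).$$

Take expectations. By scaling, the left side has mean $-p\ln2$. Part (b) extends to integrable $G$, and it gives $\mathbb E\int\bar\theta_t=0$. By the Mecke formula and (b), the sum has mean
$$\int_\lambda^{2\lambda}\mathbb E\int_{y\le0}\ln q_t\,d\nu\,dt=\int_\lambda^{2\lambda}\mathbb E\int q_t\ln q_t\,d\nu\,dt.$$
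By scaling again, the last expectation is proportional to $1/t$. This proves (d). □

Let $\Sigma_f$ be the covariance under $\pi$ of the restriction of $\psi$ to $f$, with respect to $\langle\cdot,\cdot\rangle_f$. Let $s_f^2$ be its trace and $\sigma_f^2$ its largest eigenvalue.

**Lemma 5.4.** $\mathbb E\sigma_f^2=O(d^{-2/5})$ for every facet $f$.

*Proof.* By Lemma 5.3(b) and (c), $M=\mathbb E|\bar\theta|_f^2=\mathbb Es_f^2=O(1)$ is the least mean squared error on $f$ of any equivariant estimator. At intensity $(1+\gamma)\lambda$, the least error is $M/(1+\gamma)^2$ by scaling.

Split a process of that intensity into independent processes $N$ and $N'$ of intensities $\lambda$ and $\gamma\lambda$. From $N$, compute $\bar\theta$ and a top unit eigenvector $v$ of $\Sigma_f$. For $z\ge1$, put
$$T=\frac{2d}{\gamma\lambda}\sum_{(u,y)\in N',\,u\in f}v(u)\,\mathbf 1[y\ge\bar\theta(u)-z]\;-\;z\langle v,1\rangle_f.$$

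Given $N$, the mean of $T$ is $-\langle v,\bar\theta\rangle_f+\langle v,(\bar\theta-z)_+\rangle_f$. The second term is $O(|\bar\theta|_f^2/z)$, by Fact 2.2 and the inequality $(\bar\theta-z)_+\le\bar\theta^2/z$. The conditional variance is
$$\frac{2d}{\gamma\lambda}\langle v^2,(z-\bar\theta)_+\rangle_f=O\Bigl(\frac{z+|\bar\theta|_f}{\gamma d}\Bigr).$$

The estimator $\bar\theta+Tv$ is equivariant, and
$$|\bar\theta+Tv|_f^2=|\bar\theta|_f^2-\langle v,\bar\theta\rangle_f^2+(T+\langle v,\bar\theta\rangle_f)^2.$$
Lemma 5.3(b) gives $\mathbb E\langle v,\bar\theta\rangle_f^2=\mathbb E\sigma_f^2$. Therefore
$$M/(1+\gamma)^2\le M-\mathbb E\sigma_f^2+O\bigl(z^{-2}+z/(\gamma d)\bigr).$$
Take $z=d^{1/5}$ and $\gamma=d^{-2/5}$. □

We can now compute the optimal mean error. The proof uses the argument of Diaconis and Freedman that typical projections are Gaussian [DF84].

**Lemma 5.5.** As $d\to\infty$, uniformly in $V$ and $\lambda$,
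$$\mathbb E\|\bar\theta-\theta\|_1=(\kappa p+o(d^2))/\lambda.$$
Every equivariant estimator with values in $L^1(\mu)$ has mean error at least $(\kappa p-o(d^2))/\lambda$.

*Proof.* Take $\lambda=d^2$. For a centered real variable $Y$ with $q_Y(y)=\Pr\{Y\ge y\}$, define
$$\Gamma_1(Y)=-\int q_Y\ln q_Y,\qquad\Gamma_2(Y)=\mathbb E|Y|,\qquad\Gamma_3(Y)=\min_a\mathbb E|Y-a|.$$
Each is homogeneous of degree 1. By Chebyshev's inequality and dominated convergence, each is $O(\sqrt{\operatorname{Var}Y})$ and is continuous under weak convergence with bounded variances. For a standard normal $\mathcal N$, the three values are $J$, $\sqrt{2/\pi}$ and $\sqrt{2/\pi}$.

Let $\xi$ be a centered log-concave random affine function on a cube, with covariance trace $s^2$ and largest eigenvalue $\sigma^2$. Let $t$ be uniform in the cube. We claim that for every $\eta>0$,
$$\bigl|\mathbb E_t\Gamma_i(\xi(t))-s\,\Gamma_i(\mathcal N)\bigr|\le\eta s+O_\eta(\sigma),\tag{7}$$
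where $\Gamma_i$ is applied with $t$ fixed. The left side is always $O(s)$. So it suffices to show that it tends to 0 along any sequence with $s=1$ and $\sigma\to0$.

Write $\xi(t)=a+\sqrt3\langle b,t\rangle$, and let $\xi'$ be an independent copy. Then $\mathbb Ea^2\le\sigma^2$ and $\mathbb E\langle b,b'\rangle^2\le\sigma^2$. By Fact 2.3, $\mathbb E\sum b_j^4=O(\sigma^2)$, and $\|b\|\to1$ in probability.

Lyapunov's theorem, applied given $b$ and $b'$, shows that $(\xi(t),\xi'(t))$ converges in law to a pair of independent standard normals. Hence, for each $y$, the first two moments of $\Pr\{\xi(t)\le y\mid t\}$ tend to $\Phi(y)$ and $\Phi(y)^2$. So this quantity tends to $\Phi(y)$ in probability.

The conditional variance of $\xi(t)$ given $t$ has mean 1. It follows that $\Gamma_i(\xi(t))\to\Gamma_i(\mathcal N)$ in probability, and in mean by uniform integrability. This proves (7).

Apply (7) to $\psi-\bar\theta$ on each facet. Let $S=O(1)$ be the average of $\mathbb Es_f$ over the facets. Lemmas 5.3(d) and 5.4 give
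$$p/d^2=JS+o(1).$$
By Lemma 5.3(b), the mean error of $\bar\theta$ is the averaged $\Gamma_2$, and that of any equivariant estimator is at least the averaged $\Gamma_3$. Both averages equal $\sqrt{2/\pi}\,S+o(1)=\kappa p/d^2+o(1)$. □

### 5.3 Analysis: step (3)

We next show that an estimator that occasionally succeeds for one profile yields an estimator that almost always succeeds for every nearby profile. Reverse hypercontractivity is used in a similar spirit for strong converses in [LHV20].

**Lemma 5.6.** Let $N$ be a Poisson process with $\sigma$-finite intensity $\Lambda$. Form $\tilde N$ by deleting each point with probability $\gamma$ and adding an independent Poisson process of intensity $\gamma\Lambda$. For all $[0,1]$-valued functions $\varphi,\chi$,
$$\mathbb E\,\varphi(N)\chi(\tilde N)\ge(\mathbb E\varphi\cdot\mathbb E\chi)^{2/\gamma}.$$

*Proof.* Take $s=\gamma/2$ and $q=s/(s-1)$ in Fact 2.4. The reverse Hölder inequality gives
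$$\mathbb E[\varphi\,T\chi]\ge\|\varphi\|_s\|\chi\|_s\ge(\mathbb E\varphi\cdot\mathbb E\chi)^{2/\gamma}.$$
The inequality between the outer terms survives $L^1$ approximation, so it holds for finite products of arbitrary probability spaces.

If $\Lambda$ is finite, write $N$ as the union of $k$ independent processes of intensity $\Lambda/k$, and resample each with probability $\gamma$. As $k\to\infty$, the resulting pair converges to $(N,\tilde N)$ in total variation. For general $\Lambda$, approximate $\varphi$ and $\chi$ by their conditional expectations given the points in a region of finite measure. □

**Lemma 5.7.** For $K\ge1$ and $\eta\in(0,1)$ there is $\beta>0$ such that the following holds for all $\lambda\ge1/\beta$. For every randomized estimator $\hat g$ there is a randomized estimator $\tilde g$ with these properties.

(a) Its value is always $0$ or a value of $\hat g$, and $\|\tilde g\|_1\le2K$.

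(b) Suppose that $\|g'\|_1$, $\|g'_+\|_5$ and $r$ are at most $K$, and that $\|g-g'\|_1\le\beta$. Then
$$P_{g'}^\lambda\{\|\hat g-g'\|_1\le r\}\ge e^{-\beta\lambda}\quad\Longrightarrow\quad P_g^{(1+\eta)\lambda}\{\|\tilde g-g\|_1\le r+\eta\}\ge1-e^{-\beta\lambda}.$$

*Proof.* Split the input into independent processes $N\sim P_g^\lambda$ and $N'\sim P_g^{\eta\lambda}$. Give a function $h$ the score
$$\frac2{\eta\lambda}\#\{(u,y)\in N':y>h(u)\}+\int h.$$
Its mean is $\|h-g\|_1+\int g$. Suppose that $\|h\|_1\le2K$. By the Poisson tail bound, the score deviates from its mean by more than $\eta/4$ with probability at most $2e^{-3a\lambda}$, for some $a=a(K,\eta)>0$.

Let $w(y)=(1+y_+)^{-2}$. A *perturbation* $\tilde N$ is obtained by deleting each point of $N$ with probability $\gamma$ and adding a Poisson process of intensity $\gamma\lambda w\nu$. The estimator $\tilde g$ works as follows.

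1. Run $\hat g$ on $\lceil e^{2a\lambda}\rceil$ conditionally independent perturbations of $N$.
2. Replace each output that is undefined, or has norm above $2K$, by $0$.
3. Return an output of least score.

Let $S$ and $S'$ be the regions below $g$ and $g'$. In one perturbation, the kept, deleted and added points are independent Poisson processes. We compare their law $\mathbb P$ with a second law $\mathbb P^*$. The table gives the densities with respect to $\lambda\nu$.

| | kept | deleted | added |
|---|---|---|---|
| $\mathbb P$ | $(1-\gamma)\mathbf 1_S$ | $\gamma\mathbf 1_S$ | $\gamma w$ |
| $\mathbb P^*$ | $(1-\gamma)\mathbf 1_{S\cap S'}$ | $\gamma\mathbf 1_{S\cap S'}+\mathbf 1_{S\setminus S'}$ | $\gamma\mathbf 1_{S\cap S'}+\mathbf 1_{S'\setminus S}$ |

We have $\mathbb E(d\mathbb P^*/d\mathbb P)^2=e^{\lambda D}$, where $D$ is the sum over the columns of $\int(f^*-f)^2/f\,d\nu$, with $f$ and $f^*$ the two entries.

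The first two columns contribute at most $\beta/\gamma$. The third contributes at most
$$\gamma\int_{S'\cap\{y>0\}}\frac{d\nu}w+\gamma\int_{(S')^c}w\,d\nu+\frac1\gamma\int_{S'\setminus S}\frac{d\nu}w.$$
The first two integrals are $O_K(1)$. By Cauchy–Schwarz, the last is at most $\beta+\sqrt{\beta(1+K)^5}$. So $D=O_K(\gamma+\sqrt\beta/\gamma)$. Choose $\gamma$, and then $\beta$, so that $D\le a/2$.

Let $\chi(\tilde N)$ be the probability that $\hat g$, run on $\tilde N$, is within $r$ of $g'$. Let $\mathcal B$ be the set of $N$ for which $\mathbb E[\chi(\tilde N)\mid N]<e^{-a\lambda}$.

Under $\mathbb P^*$ we have $N\sim P_g^\lambda$ and $\tilde N\sim P_{g'}^\lambda$. On $S\cap S'$ they are coupled as in Lemma 5.6, and their remaining parts are independent. Integrate out those parts. Cauchy–Schwarz and Lemma 5.6 then give
$$e^{-a\lambda}\ge\mathbb E[\mathbf 1_{\mathcal B}\chi]\ge e^{-\lambda D}\bigl(\mathbb E^*[\mathbf 1_{\mathcal B}\chi]\bigr)^2\ge e^{-a\lambda/2}\bigl(P_g^\lambda(\mathcal B)\,e^{-\beta\lambda}\bigr)^{4/\gamma}.$$
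Thus $P_g^\lambda(\mathcal B)\le e^{\beta\lambda-a\gamma\lambda/8}$.

If $N\notin\mathcal B$, then some output is within $r$ of $g'$, except with probability $\exp(-e^{a\lambda})$. Such an output has norm at most $2K$, so it is kept. All scores are accurate to $\eta/4$, except with probability $4e^{-a\lambda}$. In that case $\|\tilde g-g\|_1\le r+\beta+\eta/2$.

Finally, decrease $\beta$, which raises the lower bound on $\lambda$, until $\beta\le\eta/2$ and the three failure probabilities sum to at most $e^{-\beta\lambda}$. □

### 5.4 Analysis: step (4)

Put $r_0=\kappa p/d^2$ and $\lambda=d^2$. Fix $\eta$ small in terms of $\eta_0$. Below, $d$ is large and $\epsilon$ is small, each in terms of $\eta$ alone.

*Proof of Theorem 5.1(a).* Put $\ell=(r_0+4\eta)/\epsilon$ and $n=\ell d^2$. Say that $P'$ is *$\rho$-near* $P$ if, in affine coordinates where $P=Q$, we have $P'=Q_F$ with $\|F\|_*\le\rho$. Pad $F$ with a zero row, so that $Q_F=(I-F)^{-1}Q$ in homogeneous coordinates. By (5), nearness is symmetric and transitive up to constant factors in $\rho$, provided that $\sqrt d\rho\le c$.

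Take a minimum-volume parallelepiped $P$ containing the first $\lceil\eta n\rceil$ examples. By Lemma 4.2(c), $P$ is $\rho$-near $C$ for a known $\rho=O(1/(\eta\ell d))$, except with probability $e^{-2d}$. Choose any $B\in\mathcal C$ such that $P$ is $\rho$-near $B$. Then $C$ is $O(\rho)$-near $B$.

Use coordinates in which $B=Q$. By Lemma 5.2(a), the profile $g$ of $C$ is within $O(1/(\eta^2\ell))$ in $L^1$ of some $\theta\in V$ with $\|\theta\|_*=O(1/\eta)$.

Under $P_\theta^\lambda$, Lemma 5.5 and Markov's inequality give $\|\bar\theta-\theta\|_1\le r_0+\eta$ with probability at least $\eta/4$. By Lemma 5.3(c), $\|\bar\theta\|_*\le K$ except with probability $\eta/8$, for a suitable $K=O(1/\eta)$.

If $\|\bar\theta\|_*\le K$, let $\hat g$ be the profile that Lemma 5.2(b) assigns to $\bar\theta$. Otherwise let $\hat g=0$, the profile of $B$. Then $\|\hat g-\theta\|_1\le r_0+2\eta$ with probability at least $\eta/8$.

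Apply Lemma 5.7 with $g'=\theta$ and with $O(K)$ in place of $K$. From an input of law $P_g^{(1+\eta)\lambda}$, it produces the profile $\tilde g$ of some $H\in\mathcal C$. Except with probability $e^{-\beta d^2}$, we have $\|\tilde g-g\|_1\le r_0+3\eta$. By (3),
$$Er(H|C)\le\frac{r_0+3\eta}{\ell-\|g\|_1}<\epsilon.$$

It remains to supply this input. Its part below $y=-\ell$ can be simulated. Its other part is the image under (2) of a Poisson number of fresh examples, with mean $m'=(1+\eta)d^2(\ell+\int g)$.

Since $m'$ is unknown, we use the mean $m=(1+\eta)n$ instead. The second moment of the likelihood ratio is
$$\exp\bigl((m-m')^2/m'\bigr)=\exp\bigl(O(d^2/(\eta^2\ell))\bigr)\le e^{\beta d^2/2}.$$
By Cauchy–Schwarz, the failure probability is now at most $e^{-\beta d^2/4}$.

We abort if more than $(1+2\eta)n$ fresh examples are requested, which has probability at most $e^{-c\eta^2n}$. In all, we use $(\kappa+O(\eta))p/\epsilon$ examples and fail with probability less than $e^{-d}$. □

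*Proof of Theorem 5.1(b).* Suppose that a procedure using $n=\lfloor(\kappa-\eta_0)p/\epsilon\rfloor$ examples succeeds with probability at least $e^{-d}$ on every target. Take $B=Q$, $\ell=(1+\eta)n/d^2$ and $K=\eta^{-2}$.

Define an estimator $\hat g$ as follows. If there are at least $n$ points above $y=-\ell$, choose $n$ of them at random, map them back by (2), and run the procedure. Let $H_u$ be the fiber over $u$ of the image of its output $H$, and put $\hat g(u)=-\ell+\operatorname{length}(H_u)$. Comparing fibers gives
$$\|\hat g-g_F\|_1\le\ell\,|H\oplus Q_F|/|Q|.$$

Let $\theta\in V$ have $\|\theta\|_*\le K$, and take $Q_F$ from Lemma 5.2(b). Under $P_{g_F}^\lambda$ there are enough points with probability at least $1/2$. So, with probability at least $e^{-d}/2$,
$$\|\hat g-g_F\|_1\le\epsilon(\ell+O(K))\le\epsilon\ell+\eta.$$

Apply Lemma 5.7 with $g'=g_F$ and $g=\theta$. It gives a single estimator $\tilde g$, with $\|\tilde g\|_1=O(K)$, such that for all these $\theta$,
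$$P_\theta^{(1+\eta)\lambda}\{\|\tilde g-\theta\|_1\le\epsilon\ell+2\eta\}\ge1-e^{-\beta d^2}.$$

Now let $\theta\in V$ be arbitrary. Split a process of intensity $(1+2\eta)\lambda$ into a part of intensity $\eta\lambda$ and a remainder $N$. Compute $\bar\theta$ from the first part, and output
$$\bar\theta+\tilde g(N-\bar\theta).$$
This estimator is equivariant.

When $\|\bar\theta-\theta\|_*\le K$, its conditional mean error is at most $\epsilon\ell+3\eta$. Otherwise its error is $O(\|\bar\theta-\theta\|_*^4/K^3)$. By Lemma 5.3(c) and scaling, this case contributes $O(\eta^{-4}K^{-3})=O(\eta)$ to the mean. Lemma 5.5 now gives
$$\frac{r_0-o(1)}{1+2\eta}\le\epsilon\ell+O(\eta)\le r_0-\frac{\eta_0}2+O(\eta).$$
This is false for small $\eta$ and large $d$. □

## 6 Conclusion

For small $\epsilon$ and $\delta$, the number of examples needed to detect a rectangle in the plane is
$$(1+O(\epsilon))\,\frac{\ln(1/\delta)+\Theta(\ln\ln(1/\delta))}{\epsilon}.$$
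The algorithm $A_1$ attains this in $O(n\log n)$ time, with asymptotically at most half the examples that $A_0$ needs. In high dimension, the threshold is about $0.4417\,d^2/\epsilon$ examples for boxes and $0.8834\,d^2/\epsilon$ for parallelepipeds.

Two questions remain open. Our bounds place the coefficient of $\ln\ln(1/\delta)$ between 1 and 14, and its exact value is not known. We also do not know whether the threshold of Theorem 5.1 can be attained in polynomial time.
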